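# A Short Proof of the Error Bound for Super kJoin Sketches

Claude

*Autonomous unpublished manuscript*

***Abstract*—A super kJoin sketch estimates the number of distinct elements in a flow by joining $k$ noisy maps position by position. Ma et al. bound its relative error, assuming uniformly random noise and bounds on the mean and variance of the noise-free estimator. We give a short proof of their bound in the same model and on the parameter range that their argument requires. The proof never examines the distribution of the joined map. It traps the estimate between those of two ordinary maps, one holding the flow alone and one holding the flow and a little noise. This avoids an unjustified step in the original argument and halves the leading noise term in the failure probability.**

## I. Introduction

Many monitoring tasks divide a data stream into flows and ask for the *spread* of each flow, which is its number of distinct elements. The super kJoin (skJoin) sketches of Ma, Odegbile, Melissourgos, Wang and Chen [1] answer such queries from shared memory. Each flow is recorded in $k$ maps, which also collect noise from other flows. A query joins the $k$ maps and applies a standard cardinality estimator to the result. The main theorem of [1] bounds the probability that the relative error exceeds $\epsilon$.

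**Challenge:** The hypothesis of that theorem describes the estimator on an ordinary map, built by recording independently hashed elements. The joined map is built differently and has a different distribution. The proof in [1] assigns it a number $X_f$ of recorded elements and applies the hypothesis as though it were an ordinary map of that spread. It then conditions on $X_f$ separately for each tail and recombines the results. This takes nineteen displayed formulas, (22)–(40) in [1].

**Contributions:** First, we prove the theorem in three short paragraphs by comparing the joined map with two ordinary maps. The variable $X_f$, the moments of the joined map, the approximation of the noise distribution and the second conditioning all disappear. The only results used are the inequalities of Markov and Chebyshev.

Second, the conclusion is slightly stronger. If $p$ and $q$ denote the noise term and the estimator term, the failure bound $2p+q-pq$ of [1] becomes $p+q-pq$. We keep the uniform-noise model of [1], and we state two conditions that its proof uses silently: the Chebyshev radii are positive, and $p\le 1$. Section III-C shows that the theorem is false if either is omitted.

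Third, the analysis in [1] treats the memory segments of a map as distinct, although hashing may repeat one. Section IV shows that the original bound survives such repetitions when the total spread is at least $k\epsilon y/2$ times that of the queried flow, where $y$ is the number of segments per map.

## II. Background

### A. Flows and Maps

A stream consists of items $\langle f,e\rangle$, where $f$ names a flow and $e$ is an element. Fix a flow $f$ of spread $c_f\ge1$, and let $c_*$ be the sum of the spreads of all flows. The $c_*-c_f$ distinct items of the other flows are called *noise elements*.

A *map* $M$ has $l$ cells, initially zero. An element is recorded using a position $j\in\{0,\dots,l-1\}$ and a geometric hash value $G$. There are three types of map, each with its own estimator $\Phi$.

- *Bitmap* [3]. Recording sets the bit $M[j]$. With $u$ bits set, $\Phi(M)=-l\ln(1-u/l)$, which is $+\infty$ when $u=l$.
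- *FM-map* [4]. Recording sets bit $G$ of the register $M[j]$. The estimator is $\Phi(M)=(l/\phi)\,2^{\sum_j\rho(M[j])/l}$, where $\rho$ is the length of the run of ones starting at the lowest bit.
- *HLL-map* [5]. Recording replaces $M[j]$ by $\max\{M[j],G\}$. The estimator is $\Phi(M)=\kappa_l\, l^2/\sum_j2^{-M[j]}$.

Here $\phi$ and $\kappa_l$ are positive constants. We order maps coordinatewise, where the coordinates are bits for bitmaps and FM-maps, and registers for HLL-maps. Recording never lowers a coordinate. Raising a coordinate cannot decrease $u$ or $\rho$, and cannot increase $2^{-M[j]}$. Hence, for all three types,

$$M\le M'\quad\Longrightarrow\quad\Phi(M)\le\Phi(M').\tag{1}$$

A *plain map of spread $x$* is a random map obtained by recording $x$ elements with uniform positions and geometric values, all independent. It is the map of a single flow without noise.

### B. Super kJoin Sketches

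The sketch has $k$ arrays, each made of $m$ segments of $z$ cells. In array $i$, $0\le i<k$, flow $f$ uses $y$ segments, which form its *logical map* $L_{f,i}$ of $l=yz$ cells. Each element of $f$ is recorded in all $k$ logical maps with the same position and value. A query returns

$$\hat c_f=\Phi(L_f),\qquad L_f=\min_{0\le i<k}L_{f,i},$$

where the minimum is coordinatewise. This is bitwise AND for bitmaps and FM-maps, and register-wise minimum for HLL-maps. The kJoin sketch is the case $y=1$.

### C. Related Work

CountMin [2] introduced the pattern of analysis that we use for the noise: Markov's inequality in one array, followed by independence across arrays. Cormode and Muthukrishnan [6] and Considine et al. [7] placed distinct counters inside such sketches. Ting [8] showed that earlier sketches for this problem can have arbitrarily large bias, and proposed a statistical alternative. These works predate skJoin, and we know of no proof of its error bound other than the one by Ma et al.

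The noise threshold $\epsilon c_f/2$ and the two Chebyshev radii below come from [1]. That paper also bounds $X_f$ between $c_f$ and the smallest number of elements in a logical map. We make the corresponding comparison between the maps themselves and pass it through the estimator. For bitmaps, this rests on the familiar fact that the AND of Bloom filters retains the bits of their common elements (see [9]).

## III. Error Bound

### A. Motivation

A small example shows why the joined map is awkward to analyze. Take HLL-maps with $l\ge2$, $k=2$, $c_f=1$ and $\mathrm{Prob}(G=1)=1/2$. Suppose that each logical map receives one noise element, and that these two elements differ. Then formula (25) of [1] gives $X_f\le2$.

Given that $L_f$ has two nonzero registers, one holds a geometric value and the other holds the minimum of two more. Both equal 1 with probability $\frac12\cdot\frac34=\frac38$. For a plain map of spread 2 the corresponding probability is $\frac14$, and a plain map of spread 1 never has two nonzero registers.

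So $L_f$ is not even a mixture of plain maps of the permitted spreads. The moment bounds asserted for it in formula (27) of [1] therefore cannot be obtained by substituting $X_f$ into the hypothesis. Each individual logical map, however, is plain once we know which noise elements it received, and this is enough.

### B. Theorem and Proof

We use the probability model of the analysis in [1], written out in full.

1. Each element of $f$ has a uniform position and a geometric value.
2. Each noise element has a uniform segment in each array, a uniform offset within the segment, and a geometric value.
3. All these choices are independent, and the $y$ segments of $f$ in each array are fixed and distinct.

Thus a noise element enters a given logical map with probability $y/m$, as in [1]. It makes no difference below whether its offset and value are shared by the arrays or redrawn for each.

Given $\epsilon>0$ and constants $\alpha_1,\alpha_2,\beta$, put

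$$a=\epsilon-\alpha_1,\qquad b=\frac{\epsilon-2\alpha_1-\alpha_1\epsilon}{2},\qquad s=\Big(\frac{\beta}{\sqrt l}+\alpha_2\Big)\Big(1+\frac\epsilon2\Big),$$

$$p=\Big(\frac{2yc_*}{\epsilon c_fm}\Big)^k,\qquad q=\frac{s^2}{a^2}+\frac{s^2}{b^2},\qquad\delta=q+p(2-q).$$

This $\delta$ is exactly the one in formula (21) of [1].

**Theorem 1:** *Assume the model above, with $b>0$ and $p\le1$. Suppose that for every integer $x\in[c_f,(1+\epsilon/2)c_f]$, a plain map $M$ of spread $x$ satisfies*

$$|\mathrm E\,\Phi(M)-x|\le\alpha_1x,\qquad \mathrm{Var}\,\Phi(M)\le\Big(\frac\beta{\sqrt l}+\alpha_2\Big)^2x^2.\tag{2}$$

*Then*

$$\mathrm{Prob}\Big(\Big|\frac{\hat c_f}{c_f}-1\Big|\le\epsilon\Big)\ \ge\ (1-p)(1-q)\ =\ 1-\delta+p\ \ge\ 1-\delta.$$

Note that (2) forces $\alpha_1\ge0$, so $b>0$ implies $a>0$ and $\alpha_1<1$.

**Proof:** Let $F$ be the map that records only the elements of $f$. Every logical map is at least $F$, so $F\le L_f\le L_{f,i}$. By (1),

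$$\Phi(F)\le\hat c_f\le\Phi(L_{f,i})\qquad\text{for every }i.\tag{3}$$

Let $S_i$ be the set of noise elements recorded in $L_{f,i}$, and call $i$ *good* if $|S_i|\le\epsilon c_f/2$. The sizes $|S_i|$ are independent and have mean at most $yc_*/m$. By Markov's inequality, a good index exists with probability at least $1-p$.

Condition on any outcome of $(S_0,\dots,S_{k-1})$ with a good index, and let $i$ be the first one. This reveals only whether each segment choice is among the segments of $f$. All choices therefore remain independent, and each element of $S_i$ has a uniform position in $L_{f,i}$. So $F$ and $L_{f,i}$ are plain maps, of spreads $c_f$ and $c_f+|S_i|$. By (2), both of their estimates have variance at most $s^2c_f^2$ and mean in

$$\big[(1-\alpha_1)c_f,\ (1+\alpha_1)(1+\tfrac\epsilon2)c_f\big]=\big[(1-\epsilon+a)c_f,\ (1+\epsilon-b)c_f\big].$$

By Chebyshev's inequality, the events $\Phi(F)<(1-\epsilon)c_f$ and $\Phi(L_{f,i})>(1+\epsilon)c_f$ have conditional probabilities at most $s^2/a^2$ and $s^2/b^2$. If neither occurs, (3) gives $|\hat c_f/c_f-1|\le\epsilon$. The overall probability of this is thus at least $(1-p)\max\{0,1-q\}\ge(1-p)(1-q)$. ∎

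### C. Conditions of the Theorem

Theorem 1 needs neither the assumption $c_*\gg c_f$ nor the lower bound on the variance, both of which appear in [1]. It makes three other points explicit. Each is already used by the proof in [1], and none can simply be omitted.

- *The condition $b>0$.* Formula (28) of [1] uses $bc_f$ as a Chebyshev radius. Without this condition we could let $\alpha_1\to\infty$, which preserves (2) and sends $q$ to 0. Letting $m\to\infty$ as well removes the noise and sends $\delta$ to 0. The bound would then say that the noise-free estimate is almost surely exact.

- *The condition $p\le1$.* Formula (34) of [1] multiplies lower bounds on probabilities, one of which is $1-p$. Since $\delta=2-(p-1)(q-2)$, the bound is vacuous when $p>1$ and $q\le2$. When $q>2$ and $p$ is large, it would assert a probability greater than 1.

- *The range of spreads in (2).* The hypothesis in [1] concerns an arbitrary single flow, and its proof applies it at $X_f$ throughout our range. The single spread $c_f$ would not suffice. For a bitmap with $l=2$ and $c_f=1$, the noise-free estimate is always $2\ln2$, so $\alpha_1=0.4$ and $\beta=\alpha_2=0$ would be allowed. Then $\delta\to0$ as $\epsilon\to\infty$, although noise makes the estimate infinite with a fixed positive probability.

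As in the original theorem, (2) is a hypothesis on the estimator. We do not claim that it holds with the customary constants at every spread. For HLL-maps, for example, those constants are asymptotic [5], [10].

## IV. Repeated Segments

The construction in [1] selects the segments of a flow by independent hashes, so two segments of one logical map may coincide. Its analysis does not cover this event. The term $p$ saved in Theorem 1 pays for it, under a quantitative form of the assumption $c_*\gg c_f$ made there.

**Theorem 2:** *Keep the hypotheses of Theorem 1, except that the segments of $f$ are drawn uniformly with replacement, independently of one another and of all other choices. If $c_*\ge k\epsilon yc_f/2$, then $\mathrm{Prob}(|\hat c_f/c_f-1|\le\epsilon)\ge1-\delta$.*

**Proof:** If $q>1$, then $\delta=2p+(1-p)q\ge1$, so assume $q\le1$. Inequality (3) still holds. Now call $i$ good if $|S_i|\le\epsilon c_f/2$ and the segments of $f$ in array $i$ are distinct.

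Put $r=2yc_*/(\epsilon c_fm)$. The first requirement fails with probability at most $r$, and the second with probability at most $y^2/(2m)\le r/(2k)$. By independence across arrays, the probability that no index is good is at most

$$r^k\Big(1+\frac1{2k}\Big)^k\le\sqrt e\,p\le2p.$$

Apply the last paragraph of the proof of Theorem 1, conditioning also on the segments of $f$. The probability of success is at least $(1-2p)(1-q)=1-\delta+pq\ge1-\delta$. ∎

## V. Conclusion

Under uniformly random noise, the skJoin estimate can be inaccurate only if every logical map receives too much noise, the flow's own map underestimates, or a lightly loaded logical map overestimates. Markov's inequality controls the first event, and the assumed moment bounds control the other two. This gives the error bound of [1] with a smaller noise term. Beyond those moment bounds, the only property of the estimator that we used is monotonicity.

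## References

[1] C. Ma, O. O. Odegbile, D. Melissourgos, H. Wang, and S. Chen, "From CountMin to Super kJoin Sketches for Flow Spread Estimation," *IEEE Transactions on Network Science and Engineering*, vol. 11, no. 3, pp. 2353–2370, 2024. All formula numbers and comments here refer to the technical report, "From CountMin to Super kJoin Sketches for Flow Spread Estimation in Data Streaming."

[2] G. Cormode and S. Muthukrishnan, "An Improved Data Stream Summary: The Count-Min Sketch and Its Applications," *Journal of Algorithms*, vol. 55, no. 1, pp. 58–75, 2005.

[3] K. Whang, B. T. Vander-Zanden, and H. M. Taylor, "A Linear-time Probabilistic Counting Algorithm for Database Applications," *ACM Transactions on Database Systems*, vol. 15, no. 2, pp. 208–229, 1990.

[4] P. Flajolet and G. N. Martin, "Probabilistic Counting Algorithms for Data Base Applications," *Journal of Computer and System Sciences*, vol. 31, no. 2, pp. 182–209, 1985.

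[5] P. Flajolet, É. Fusy, O. Gandouet, and F. Meunier, "HyperLogLog: The Analysis of a Near-optimal Cardinality Estimation Algorithm," *Proc. of AofA*, pp. 127–146, 2007.

[6] G. Cormode and S. Muthukrishnan, "Space Efficient Mining of Multigraph Streams," *Proc. of ACM PODS*, pp. 271–282, 2005.

[7] J. Considine, M. Hadjieleftheriou, F. Li, J. Byers, and G. Kollios, "Robust Approximate Aggregation in Sensor Data Management Systems," *ACM Transactions on Database Systems*, vol. 34, no. 1, 2009.

[8] D. Ting, "Approximate Distinct Counts for Billions of Datasets," *Proc. of ACM SIGMOD*, pp. 69–86, 2019.

[9] A. Broder and M. Mitzenmacher, "Network Applications of Bloom Filters: A Survey," *Internet Mathematics*, vol. 1, no. 4, pp. 485–509, 2004.

[10] L. Gerin, "HyperLogLog for Probabilists," arXiv:2607.22063, 2026.
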